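# CONVERSE THEOREMS FOR BOOTSTRAPPING SUPREMA BEYOND DONSKER CLASSES

Claude

*Autonomous unpublished manuscript*

The converse theorems of Giné and Zinn (1990), and those conjectured by Wellner (2001) for exchangeable weights, concern convergence of the bootstrap empirical process to a Gaussian limit. We determine instead when the bootstrap distributions of supremum statistics are close to their sampling distributions, whether or not a limit exists. Closeness is required in the bounded Lipschitz metric, simultaneously for the suprema over all subclasses and with all drifts. For a countable, uniformly bounded class of functions, exchangeable bootstraps with suitably normalized sub-exponential weights, including Efron's, are consistent uniformly in $P$ if and only if the fat-shattering dimension is $o(\epsilon^{-2})$. Otherwise no estimator is uniformly consistent. For a countable class of sets and a fixed $P$, these bootstraps are consistent if and only if the Vapnik-Chervonenkis entropy is $o(\sqrt n)$. Otherwise no reweighting of the sample is consistent. Both conditions admit classes that are not Donsker.

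AMS subject classifications: Primary 60F17, 62G09; secondary 60E15, 62G20.

Keywords and phrases: bootstrap, converse, empirical process, exchangeable weights, fat-shattering dimension, Lindeberg method, Vapnik-Chervonenkis entropy.

## 1 Introduction

Giné and Zinn (1990) proved that Efron's bootstrap of the empirical process $\mathbb G_n$ converges conditionally, in probability, to a tight Brownian bridge exactly when the indexing class $\mathcal F$ is Donsker. Following Mason and Newton (1992), Praestgaard and Wellner (1993) obtained the direct half for exchangeable weights. Wellner (2001) proved the converse Glivenko-Cantelli theorem for such weights and conjectured the converse Donsker theorems.

These results are often summarized by saying that the bootstrap works if and only if the class is Donsker. But a confidence band does not need a limit law. It needs the bootstrap distribution of a supremum to be close to the true distribution, and both may drift to infinity. In this paper we ask for which classes this happens. We consider the statistics
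$$\sup_{f\in\mathcal G}\{\mathbb G_nf+b(f)\},\qquad \mathcal G\subset\mathcal F\cup(-\mathcal F),$$
and call a method *consistent* if it estimates all their laws simultaneously, in the bounded Lipschitz metric. They include the one-sided and two-sided Kolmogorov-Smirnov statistics of every subclass.

We give two characterizations. Both concern countable, uniformly bounded classes and weights satisfying W1-W3 below, which cover Efron's bootstrap, the Bayesian bootstrap and half-sampling.

* The bootstrap is consistent uniformly in $P$ if and only if the fat-shattering dimension satisfies $v(\epsilon)=o(\epsilon^{-2})$. If any estimator at all is uniformly consistent, then so is the bootstrap (Theorem 3.2).
* For a class of sets and a fixed $P$, the bootstrap is consistent if and only if $E\log\Delta_n=o(\sqrt n)$, where $\Delta_n$ is the number of traces on the sample. If any reweighting of the sample is consistent, then so is the bootstrap (Theorem 4.2).

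These are bootstrap counterparts of the classical criteria $v(\epsilon)<\infty$ and $E\log\Delta_n=o(n)$ for the Glivenko-Cantelli property. Neither requires the Brownian bridge to be bounded. For sets, the Donsker property is the conjunction of bootstrap consistency and pregaussianness (Corollary 4.4).

Uniform validity of the bootstrap has been studied through uniform Donsker classes by Giné and Zinn (1991) and Sheehy and Wellner (1992). Rudelson and Vershynin (2006) gave the sufficient condition $\int_0^1\sqrt{v(\epsilon)}\,d\epsilon<\infty$ for that property. The work closest to our direct theorems is that of Chernozhukov, Chetverikov and Kato (2014, 2016), who approximate suprema without assuming a limit. Their bootstrap theorems treat classes of VC type that may change with $n$; a fixed bounded class of this type is Donsker. For general classes, comparisons of means up to constant factors and concentration inequalities are available; see Fromont (2007) and Maillard and Saumard (2026). For a converse without a limit law in the case of a single linear statistic, see Mammen (1992).

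Our direct theorems come from a comparison inequality in which each level of a chaining is smoothed at its own scale (Section 2). The converses are combinatorial (Sections 3 and 4). They concern the whole family of statistics above, and do not assert that the bootstrap must fail for the single statistic $\|\mathbb G_n\|_{\mathcal F}$.

## 2 Multiplier inequalities: a multiscale comparison

Throughout, $\mathcal F$ is a nonempty countable class of measurable functions from $(\mathcal X,\mathcal A)$ to $[-1,1]$. The variables $X_1,X_2,\ldots$ are i.i.d. $P$, and $X_1',X_2',\ldots$ is an independent copy. We write $\mathbb P_n$ for the empirical measure, $\mathbb G_n=\sqrt n(\mathbb P_n-P)$, and $\widehat E$ for expectation given $X_1,\ldots,X_n$. Let $BL_1$ be the set of 1-Lipschitz functions $h:\mathbb R\to[0,1]$, and put $d_{BL}(\mu,\nu)=\sup_{h\in BL_1}|\mu h-\nu h|$.

Let $\mathcal M$ be the countable family of functionals
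$$M(z)=\max_{f\in\mathcal G}\{z(f)+b(f)\},\tag{1}$$
where $\mathcal G\subset\mathcal F\cup(-\mathcal F)$ is finite and nonempty and $b$ is rational-valued. Let $\Lambda_{n,P}(M)$ be the law of $M(\mathbb G_n)$. An *estimator* assigns to each $M$ a law $\widehat\Lambda_n(M)$ depending measurably on $X_1,\ldots,X_n$. Its risk is
$$R_n(P)=E\sup_{M\in\mathcal M}d_{BL}\big(\widehat\Lambda_n(M),\Lambda_{n,P}(M)\big).\tag{2}$$

A *reweighting scheme* is a process $\widehat{\mathbb G}_n=n^{-1/2}\sum_{i\le n}\xi_{ni}\delta_{X_i}$ whose real weights have an arbitrary conditional law given $X_1,\ldots,X_n$. It estimates $\Lambda_{n,P}(M)$ by the conditional law of $M(\widehat{\mathbb G}_n)$. For such a scheme, taking limits shows that (2) is unchanged if we allow infinite $\mathcal G$ and any real $b$ that is bounded above. In particular, $\|\mathbb G_n\|_{\mathcal F}$ is covered.

The *exchangeable bootstrap* is the scheme $\xi_{ni}=(W_{ni}-1)/c$, where the weights are independent of the data and satisfy:

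W1. $(W_{n1},\ldots,W_{nn})$ is exchangeable and $\sum_iW_{ni}=n$.

W2. $\sup_nE\exp(t|W_{n1}|)<\infty$ for some $t>0$.

W3. $n^{-1}\sum_i(W_{ni}-1)^2=c^2+O_p(n^{-1/2})$, with $c>0$.

The usual multiplier inequalities, such as Lemma 2.2 of Wellner (2001), lose a constant factor. Since our suprema may diverge, we need an inequality with a small additive error. We use Lindeberg's method with a soft maximum, as in Chatterjee (2005) and Chernozhukov, Chetverikov and Kato (2014). Our soft maximum is nested, by a recursion familiar from the cascades of Ruelle (1987).

Let $T$ be a finite set. Let $\mathcal T_{-1}=\{T\},\mathcal T_0,\ldots,\mathcal T_J$ be successively finer partitions, the last into singletons. Fix $b\in\mathbb R^T$ and $\beta_0,\ldots,\beta_J>0$. For $z\in\mathbb R^T$ define functions $F_j$ on $T$, constant on the cells of $\mathcal T_j$, by $F_J=z+b$ and
$$F_{j-1}(B)=\frac1{\beta_j}\log\sum_{B'\in\mathcal T_j,\ B'\subset B}e^{\beta_jF_j(B')},\qquad B\in\mathcal T_{j-1}.$$
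Put $F(z)=F_{-1}(T)$. Choosing successive subcells with probabilities $e^{\beta_j(F_j-F_{j-1})}$ defines a probability
$$\mu_z=\exp\Big\{\sum_{j=0}^J\beta_j(F_j-F_{j-1})\Big\}$$
on $T$. For $x\in\mathbb R^T$ write $d_j=d_j(x)=\mu_z[x|\mathcal T_j]-\mu_z[x|\mathcal T_{j-1}]$, and let $D_x$ denote differentiation in $z$ in the direction $x$.

**Lemma 2.1** *(Nested soft maximum). For all $z$ and $x$,*
$$0\le F(z)-\max_T(z+b)\le\sum_j\beta_j^{-1}\log|\mathcal T_j|,\tag{3}$$
$$D_x\log\mu_z=\sum_j\beta_jd_j,\qquad D_xF=\mu_z[x],\qquad D_x^2F=\sum_j\beta_j\mu_z[d_j^2],\tag{4}$$
$$D_x^3F=\sum_j\beta_j^2\mu_z[d_j^3]+3\sum_{j<k}\beta_j\beta_k\mu_z[d_jd_k^2].\tag{5}$$

**Proof** Step $j$ of the recursion exceeds the maximum over the subcells by an amount in $[0,\beta_j^{-1}\log|\mathcal T_j|]$. This gives (3). Differentiating the recursion gives
$$D_xF_{j-1}=\mu_z[D_xF_j|\mathcal T_{j-1}],$$
so $D_xF_j=\mu_z[x|\mathcal T_j]$. Differentiating again gives
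$$D_x^2F_{j-1}=\mu_z[D_x^2F_j+\beta_jd_j^2\,|\,\mathcal T_{j-1}].$$
Hence $q_j\equiv D_x^2F_j=\sum_{k>j}\beta_k\mu_z[d_k^2|\mathcal T_j]$, and (4) follows. Finally,
$$D_x\mu_z[d_j^2]=\sum_i\beta_i\mu_z[d_id_j^2]+2\mu_z[d_j(q_j-q_{j-1})].$$
The $d_j$ are martingale differences, so the terms with $i>j$ and the term containing $q_{j-1}$ vanish. Multiplying by $\beta_j$ and summing gives (5). ∎

Now we describe the decompositions to which the lemma will be applied. Let $0<a\le1\le L$. For an integer $J\ge0$ put
$$H_j=a^24^J(2/7)^{J-j}\quad(0\le j\le J),\qquad \tau=\frac{\sqrt n}{a2^J}.\tag{6}$$
An *$(n,a,L)$-chain* for $(\mathcal F,P)$ consists of a $J$ with $H_0\ge1$ and $\tau\ge1$, together with a nonrandom decomposition $f=f_0+\cdots+f_J+r_f$ of each $f\in\mathcal F$ into measurable functions, such that:

D1. $\|f_j\|_{P,2}\le L2^{-j}$ and $\|f_j\|_\infty\le L\tau2^{-j}$.

D2. There are at most $\exp(LH_j)$ distinct strings $(f_0,\ldots,f_j)$.

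D3. $E\sup_fn^{-1/2}\sum_iw_i|r_f(X_i)|\le La$ for all constants $w_i\ge0$ with $n^{-1}\sum_ie^{w_i}\le e$.

The usual chaining bound $\sum_j2^{-j}\sqrt{H_j}$ may be large. The next theorem shows that the bootstrap error is nevertheless small.

**Theorem 2.2** *(Comparison inequality for exchangeable multipliers). Let $K\ge1$, and suppose that $w\in\mathbb R^n$ satisfies*
$$\sum_iw_i=0,\qquad\frac1n\sum_ie^{|w_i|/K}\le e,\qquad\Big|\frac1n\sum_iw_i^2-1\Big|\le\frac K{\sqrt n}\le\frac12.\tag{7}$$
*Let $(\xi_1,\ldots,\xi_n)$ be a uniformly random rearrangement of $w$, independent of the data. If $(\mathcal F,P)$ has an $(n,a,L)$-chain, then the scheme with weights $\xi_i$ satisfies $R_n(P)\le C\sqrt a$, where $C$ depends only on $K$ and $L$.*

**Proof** Replacing $L$ by $L+1$, we may assume that $\mathcal F=-\mathcal F$. In this proof, constants $C$ depend only on $K$ and $L$. Put
$$\theta=\frac1{12K},\qquad\kappa=\frac\theta{24L},\qquad\beta_j=\kappa a4^J3^{j-J}.$$
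Then $\beta_0\ge\kappa H_0/a\ge\kappa/a$, and
$$\frac{H_j}{\beta_j}=\frac a\kappa\Big(\frac67\Big)^{J-j},\qquad\frac{\beta_j\tau2^{-j}}{\sqrt n}=\kappa\Big(\frac23\Big)^{J-j},\qquad\beta_j4^{-j}=\kappa a\Big(\frac43\Big)^{J-j}.\tag{8}$$
Write $\bar f_j=f_j-Pf_j$ and $f^{(j)}=\sum_{k\ge j}\bar f_k$. By D1,
$$\|f^{(j)}\|_{P,2}\le2L2^{-j},\qquad\|f^{(j)}\|_\infty\le4L\tau2^{-j}.$$

*Step 1: independent multipliers.* Let $G$ be the empirical distribution function of $w$. Draw $w_1^*,\ldots,w_n^*$ independently from $G$, and set $\eta_i=w_i^*/s$, where $s^2=n^{-1}\sum w_i^2$. The $\eta_i$ are i.i.d. with mean 0 and variance 1, and $E|\eta_1|^3e^{\theta|\eta_1|}\le C$.

Realize $\xi$ by arranging $w$ in the same order as $w^*$, breaking ties at random. If $G^*$ is the empirical distribution function of $w^*$, then
$$E\,\frac1n\sum_i|\xi_i-w_i^*|=E\int|G-G^*|\le\frac1{\sqrt n}\int\sqrt{G(1-G)}\le\frac C{\sqrt n}.$$
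By (7), the exchangeable variables $\zeta_i=\xi_i-\eta_i$ therefore satisfy $E|\zeta_1|\le C/\sqrt n$ and $Ee^{|\zeta_1|/(3K)}\le e$. The Cauchy-Schwarz inequality gives $E\zeta_1^2e^{\theta|\zeta_1|}\le Cn^{-1/4}$.

We have $|\beta_j\zeta_i\bar f_j|/\sqrt n\le\theta|\zeta_i|$ by (8). Condition on $\zeta$ and use $e^u\le1+u+u^2e^{|u|}$ to bound the moment generating function at $\pm\beta_j$. The usual exponential bound for a finite maximum then yields
$$E\max_f\Big|\frac1{\sqrt n}\sum_i\zeta_i\bar f_j(X_i)\Big|\le\frac{LH_j+\log2}{\beta_j}+L^2\beta_j4^{-j}E\zeta_1^2e^{\theta|\zeta_1|}.$$
The sum over $j$ is at most $Ca+Ca(4/3)^Jn^{-1/4}\le C\sqrt a$, because $(4/3)^J\le2^{J/2}\le n^{1/4}a^{-1/2}$. Using $\sum\xi_i=0$, and D3 with the constants $|\xi_i|/K$, we obtain
$$E\,\Xi\le C\sqrt a,\qquad\text{where}\quad\Xi=\sup_f\Big|\widehat{\mathbb G}_nf-\frac1{\sqrt n}\sum_i\eta_if^{(0)}(X_i)\Big|.\tag{9}$$
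Also, D3 with all constants equal to 1 gives $E\sup_f|\mathbb G_nr_f|\le2La$.

*Step 2: empirical covariances.* Put $U_j=\max_{f,g\in\mathcal F}|(\mathbb P_n-P)(f^{(j)}g^{(j)})|$. For $k\le l$ there are at most $e^{2LH_l}$ products $\bar f_k\bar g_l$. Each has $L_2(P)$ norm at most $C\tau2^{-k-l}$ and uniform norm at most $C\tau^22^{-k-l}$. Bernstein's maximal inequality (Van der Vaart and Wellner (1996), Lemmas 2.2.9 and 2.2.10) gives
$$E\max_{f,g}|(\mathbb P_n-P)(\bar f_k\bar g_l)|\le C2^{-k-l}\Big\{\sqrt{\frac{\tau^2H_l}n}+\frac{\tau^2H_l}n\Big\}\le C2^{-k-l}(2/7)^{(J-l)/2},$$
since $\tau^2H_l/n=(2/7)^{J-l}$. Sum over $l\ge k\ge j$, using $\sqrt{7/2}<2$ and $\sqrt{2/7}<2/3$. This gives $EU_j\le C4^{-j}(2/3)^{J-j}$. Hence, by (8),
$$\Gamma\equiv\sum_j\beta_j\big\{4^{-j}(2/3)^{J-j}+U_j\big\}\quad\text{satisfies}\quad E\Gamma\le Ca\sum_j(8/9)^{J-j}\le Ca.\tag{10}$$

*Step 3: smoothing.* Fix $h\in BL_1$ and $M$ as in (1). Let $T$ be the set of strings $(f_0,\ldots,f_J)$ with $f\in\mathcal G$. Give each string the largest value of $b(f)$ among the $f\in\mathcal G$ that produce it. Let $\mathcal T_j$ be the partition according to $(f_0,\ldots,f_j)$. By (3), D2 and (8), $F$ is within $Ca$ of the maximum.

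Let $\phi$ be the convolution of $h$ with $N(0,a^2)$, and put $\Phi=\phi\circ F$. Then
$$|\phi-h|\le a,\qquad|\phi'|\le1,\qquad|\phi''|\le C\beta_0,\qquad|\phi'''|\le C\beta_0^2.$$
Let $x_i^{(j)}\in\mathbb R^T$ have coordinates $f^{(j)}(X_i)/\sqrt n$, and put $x_i=x_i^{(0)}$. The difference $x_i-x_i^{(j)}$ is constant on the cells of $\mathcal T_{j-1}$, so $d_j(x_i)=d_j(x_i^{(j)})$. Consequently, for every $z$,
$$\sum_{j\le k}\beta_j|d_j(x_i)|\le\theta(2/3)^{J-k},\qquad\mu_z[d_j(x_i)^2]\le\mu_z[(x_i^{(j)})^2].\tag{11}$$
Moreover, $\beta_0|\mu_z[x_i]|\le\theta(2/3)^J$ and $\mu_z[x_i]^2\le\mu_z[x_i^2]$. Define
$$Q_i(z)=\sum_j(2/3)^{J-j}\beta_j\,\mu_z[(x_i^{(j)})^2].$$
For all $z$ and all real $u$ we have
$$|D_{x_i}^3\Phi(z)|\le CQ_i(z),\qquad Q_i(z+ux_i)\le e^{\theta|u|}Q_i(z),\qquad\sum_iQ_i(z)\le C\Gamma.\tag{12}$$
The first inequality follows by inserting (4), (5) and the preceding bounds into
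$$D^3\Phi=\phi'''(DF)^3+3\phi''\,DF\,D^2F+\phi'D^3F.$$
The second follows from $|D_{x_i}\log\mu_z|\le\theta$. The third follows from $\mathbb P_n(f^{(j)})^2\le4L^24^{-j}+U_j$.

*Step 4: three replacements.* Let $N_1,\ldots,N_n$ be independent standard normal variables. We interpolate by random replacement, a device related to that of Deng and Zhang (2020). Independently for each $i$, let $\eta_i(p)$ equal $\eta_i$ with probability $p$ and $N_i$ otherwise. Put $S=\sum_i\eta_i(p)x_i$ and $S^i=S-\eta_i(p)x_i$. Then
$$\frac d{dp}\widehat E\Phi(S)=\sum_i\widehat E\{\Phi(S^i+\eta_ix_i)-\Phi(S^i+N_ix_i)\}.$$
Expand about $S^i$. The terms of order at most two cancel, and by (12) the $i$th remainder is at most $C\widehat EQ_i(S^i)$ in absolute value. By (12), independence and Jensen's inequality,
$$\widehat EQ_i(S)\ge Ee^{-\theta|\eta_i(p)|}\,\widehat EQ_i(S^i)\ge e^{-1}\widehat EQ_i(S^i).$$
Summing over $i$ and integrating in $p$ gives
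$$\Big|\widehat E\Phi\Big(\sum_i\eta_ix_i\Big)-\widehat E\Phi\Big(\sum_iN_ix_i\Big)\Big|\le C\Gamma.\tag{13}$$

The same argument applies with $\eta_i\equiv1$ and with $E$ in place of $\widehat E$. The first-order terms now vanish because $x_i$ is centered and independent of $S^i$. Thus
$$\Big|E\Phi\Big(\sum_ix_i\Big)-E\Phi\Big(\sum_iN_ix_i\Big)\Big|\le CE\Gamma.\tag{14}$$

Finally, use primes for quantities computed from the independent sample. For fixed $z$, each value of $d_j(x)$ is a linear form in $x$ whose coefficients have absolute sum at most 2. Hence
$$\Big|\sum_id_j(x_i)^2-\sum_id_j(x_i')^2\Big|\le4(U_j+U_j').$$
Similarly, $|\sum_i\mu_z[x_i]^2-\sum_i\mu_z[x_i']^2|\le U_0+U_0'$. By (4),
$$\sup_z\Big|\sum_iD^2_{x_i}\Phi(z)-\sum_iD^2_{x_i'}\Phi(z)\Big|\le C(\Gamma+\Gamma').$$
Given both samples, the Gaussian interpolation formula bounds the difference between the expectations of $\Phi(\sum N_ix_i)$ and $\Phi(\sum N_ix_i')$ by half this supremum. Averaging over the second sample gives
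$$\Big|\widehat E\Phi\Big(\sum_iN_ix_i\Big)-E\Phi\Big(\sum_iN_ix_i\Big)\Big|\le C(\Gamma+E\Gamma).\tag{15}$$

Combining (13)-(15) with the approximations in Steps 1 and 3, we obtain
$$|\widehat Eh(M(\widehat{\mathbb G}_n))-Eh(M(\mathbb G_n))|\le\widehat E\,\Xi+C\Gamma+Ca.$$
The right side does not depend on $M$ or $h$. The theorem follows from (9) and (10). ∎

**Corollary 2.3** *Let $\mathcal P$ be a set of laws and let $L$ be fixed. Suppose that for each $a\in(0,1]$ there is an $n_a$ such that $(\mathcal F,P)$ has an $(n,a,L)$-chain for all $n\ge n_a$ and $P\in\mathcal P$. Then every exchangeable bootstrap satisfying W1-W3 has $\sup_{P\in\mathcal P}R_n(P)\to0$.*

**Proof** Given their unordered values $w$, the $\xi_{ni}$ form a uniformly random rearrangement of $w$. By W2, $n^{-1}\sum e^{t|w_i|}=O_p(1)$ for some $t>0$. By Jensen's inequality and W3, the probability that (7) fails therefore has limit superior $p_K$, where $p_K\to0$ as $K\to\infty$. Convexity of $d_{BL}$ gives
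$$\limsup_n\sup_{P\in\mathcal P}R_n(P)\le C(K,L)\sqrt a+p_K.$$
Let $a\to0$ and then $K\to\infty$. ∎

## 3 Bootstrap theorems uniformly in $P$

A finite set $S\subset\mathcal X$ is *$\epsilon$-shattered* by $\mathcal F$ if there is a function $s:S\to\mathbb R$ such that, for every $\sigma\in\{-1,1\}^S$, some $f\in\mathcal F$ satisfies $\sigma(f-s)\ge\epsilon$ on $S$. The fat-shattering dimension $v(\epsilon)=v_{\mathcal F}(\epsilon)$ is the supremum of the sizes of such sets. For comparison, we first recall its role in the classical limit theorems.

**Theorem 3.1** *(Uniform Glivenko-Cantelli and Donsker theorems). The class $\mathcal F$ is Glivenko-Cantelli uniformly in $P$ if and only if $v(\epsilon)<\infty$ for all $\epsilon>0$. It is uniformly Donsker if $\int_0^1\sqrt{v(\epsilon)}\,d\epsilon<\infty$, and only if $v(\epsilon)=O(\epsilon^{-2})$.*

**Proof** See Alon, Ben-David, Cesa-Bianchi and Haussler (1997), and Rudelson and Vershynin (2006), Theorem 1.1. ∎

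For the bootstrap there is an exact criterion. Below, $\sup_P$ extends over all laws on $(\mathcal X,\mathcal A)$.

**Theorem 3.2** *(Uniform bootstrap theorem). Let $\mathcal F$ be a countable class of measurable functions with values in $[-1,1]$. The following are equivalent:*

*(a) $\epsilon^2v(\epsilon)\to0$ as $\epsilon\to0$.*

*(b) Every exchangeable bootstrap satisfying W1-W3 has $\sup_PR_n(P)\to0$.*

*(c) Some sequence of estimators has $\sup_PR_n(P)\to0$.*

*(d) Some sequence of reweighting schemes has*
$$\sup_P\ \sup_{\mathcal G\subset\mathcal F\ \mathrm{finite}}E\,d_{BL}\big(\widehat\Lambda_n(\|\cdot\|_{\mathcal G}),\Lambda_{n,P}(\|\cdot\|_{\mathcal G})\big)\to0.$$

In (d) there is no drift, and the subclass is chosen before the data are seen.

The direct half uses the following weak form of inequality (1.4) of Rudelson and Vershynin (2006), with their logarithmic factors replaced by a power.

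**Lemma 3.3** *(Entropy in the uniform norm). There are absolute constants $C,\epsilon_0>0$ with the following property. If $\mathcal K$ is a class of functions from a set of at most $m$ points to $[-1,1]$, and $v\ge\max\{1,v_{\mathcal K}(\epsilon_0)\}$, then $\mathcal K$ can be partitioned into at most $\exp\{Cm(v/m)^{0.95}\}$ cells of uniform diameter at most $1/10$.*

For the converses we need shattering by functions whose values are almost prescribed.

**Lemma 3.4** *(Almost exact cubes). Suppose that (a) of Theorem 3.2 fails. Then there is a $\lambda_0>0$ such that, for infinitely many $n$, there exist:*

* *a set $S$ of $200n$ points and a number $\gamma$ with $\lambda\equiv\gamma\sqrt n\ge\lambda_0$;*
* *a function $u$ on $S$ with $\max u-\min u\le\lambda/100$;*
* *functions $f_\sigma\in\mathcal F$, $\sigma\in\{-1,1\}^S$, satisfying*
$$\gamma\le\sigma(f_\sigma-u)\le1.01\gamma\quad\text{on }S.\tag{16}$$

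**Proof** Fix a set of $k$ points that is $\epsilon$-shattered, with level function $s$. For disjoint $A,B\subset\mathbb R$, let $\iota(A,B)$ be the largest size of a subset on which the functions $f-s$ realize every pattern of membership in $A$ and $B$. We use a splitting principle due to Kerr and Li (2007), in the form
$$\max\{\iota(A_1,B),\iota(A_2,B)\}\ge\iota(A_1\cup A_2,B)/20.\tag{17}$$

Here is a proof. Let $I$ attain $m=\iota(A_1\cup A_2,B)\ge1$. For each $I'\subset I$ choose a function $f-s$ with values in $A_1\cup A_2$ on $I'$ and in $B$ on $I\setminus I'$. Choose $\chi:I\to\{1,2\}$ uniformly at random. Call $I'$ compatible if its function has a value in $A_{\chi(x)}$ at each $x\in I'$. The expected number of compatible sets is at least $\sum_{I'}2^{-|I'|}=(3/2)^m$, so some $\chi$ has at least this many. Since $(10e)^{1/10}<3/2$, Sauer's lemma shows that they shatter a set of size at least $m/10$. On at least half of that set $\chi$ is constant, which proves (17).

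Now start from $\iota([\epsilon,\infty),(-\infty,-\epsilon])=k$. Use (17) to split off the intervals $[400^j\epsilon,400^{j+1}\epsilon]$, $j=0,1,\ldots$, from the first half-line, stopping when the bounded interval is retained. This must happen, because $f-s$ is uniformly bounded. Do the same on the negative side. If $l$ is the larger of the two stopping indices, we obtain two intervals with $\iota\ge400^{-l-1}k$. Their lengths are at most $400^{l+1}\epsilon$, and their distance is at least $(400^l+1)\epsilon$.

Next use (17) to bisect each interval a fixed number of times, until both lengths are at most $400^l\epsilon/200$. Let $2\gamma$ be the distance between the final intervals, and let $u$ be $s$ plus the midpoint of the gap. Then (16) holds on a set $S_0$, and for an absolute constant $c_0>0$,
$$\epsilon\le\gamma\le1,\qquad|u|\le1\text{ on }S_0,\qquad|S_0|\ge c_0k\epsilon/\gamma.$$

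Since (a) fails, we can take $\epsilon\to0$ with $k\epsilon^2$ bounded below. Then $|S_0|\to\infty$ and $\gamma^2|S_0|\ge c_1>0$. For $0<\delta<1$, there is a subset of at least $\delta|S_0|/3$ points on which $u$ varies by at most $\delta$. Put $n=\lfloor\delta|S_0|/600\rfloor$ and keep $200n$ of these points. Eventually $\lambda\ge\lambda_0\equiv(c_1\delta/1200)^{1/2}$. It remains only to fix $\delta$ so small that $\delta\le\lambda_0/100$. ∎

**Proof of Theorem 3.2** Efron's weights satisfy W1-W3, so (b) implies (c) and (d).

*(a) implies (b).* We verify the hypothesis of Corollary 2.3. In this part all constants $C,C_0$ are absolute. Fix $a$, and let $J$ be the largest integer with $2^J\le\sqrt n/a$. Then $1\le\tau<2$, $n/4<H_J\le n$, and $H_0=a^2(8/7)^J\to\infty$. For all large $n$,
$$\max\{1,v(\epsilon_02^{-j})\}\le n\,3.9^{\,j-J},\qquad0\le j\le J.\tag{18}$$
Indeed, by (a) the left side is at most $a^24^j\le n4^{j-J}$ for $j\ge j_0(a)$. For the finitely many remaining $j$ it is finite, while the right side tends to infinity.

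Fix $P$, and suppose that $f_0,\ldots,f_{j-1}$ have been constructed for every $f$. Let $k_f$ be the function $2^j(f-f_0-\cdots-f_{j-1})$ truncated to $[-1,1]$. Among the $f$ with a given string $(f_0,\ldots,f_{j-1})$, the functions $k_f$ have $\epsilon_0$-shattering dimension at most $v(\epsilon_02^{-j})$. Since $3.9^{0.95}>7/2$, Lemma 3.3 and (18) split them, on any $2n$ points, into at most $e^{C_0H_j}$ cells of diameter at most $1/10$.

Put $n_j=\exp(C_0\sum_{i\le j}H_i)\le\exp(2C_0H_j)$, with $n_{-1}=1$. Assume inductively that there are at most $n_{j-1}$ earlier strings. Then on any $2n$ points we obtain a partition of $\mathcal F$ into at most $n_j$ cells. Within each cell the earlier string is constant, and the $k_f$ differ by at most $1/10$ at those points.

We use the double sampling argument of Vapnik and Chervonenkis (1971). Let $B_j$ be the maximum of
$$\#\{i\le n:|k_f-k_g|(X_i)>1/2\}$$
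over all pairs $f,g$ with $\max_{i\le n}|k_f-k_g|(X_i')\le1/10$. Condition on the unordered pairs $\{X_i,X_i'\}$, take the partition for these $2n$ points, and choose a representative in each cell. If $B_j\ge m$, then for two representatives $f,g$ the set $\{|k_f-k_g|>3/10\}$ contains at least $m$ of the $X_i$ and none of the $X_i'$. Under random exchanges within the pairs, this has probability at most $2^{-m}$ for each choice of representatives. Thus $\Pr(B_j\ge m)\le n_j^22^{-m}$, and $EB_j\le CH_j$.

Fix a realization of $X_1',\ldots,X_n'$ for which the conditional expectation of $B_j$ is at most $CH_j$. From now on $B_j$ refers to this realization. Take the partition for these points, let $f^*$ be the representative of the cell of $f$, and define $f_j=2^{-j}k_{f^*}$. This completes the induction, and D1 and D2 hold.

To check D3, put
$$e_j=(|f-f_0-\cdots-f_{j-1}|-2^{-j})_+,\qquad A_j(f)=\{|k_f-k_{f^*}|>1/2\},$$
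where $k_f$ and $f^*$ are those of stage $j$. Then $e_0=0$, and
$$|f-f_0-\cdots-f_j|\le e_j+2^{-j}|k_f-k_{f^*}|.$$
Therefore $e_{j+1}\le e_j+2^{1-j}1_{A_j(f)}$, and so
$$|r_f|\le2^{-J}+2\sum_j2^{-j}1_{A_j(f)}.$$
Each $A_j(f)$ contains at most $B_j$ of the observations. For $w$ as in D3, Hölder's inequality gives $\sum_iw_i1_{A_j(f)}(X_i)\le Cn(B_j/n)^{3/4}$. Hence
$$E\sup_f\frac1{\sqrt n}\sum_iw_i|r_f(X_i)|\le C\sqrt n\,2^{-J}\sum_j\{2(2/7)^{3/4}\}^{J-j}\le Ca,$$
because $2(2/7)^{3/4}<1$. We have constructed a chain with an absolute $L$, for all $n$ beyond a threshold independent of $P$.

*(c) implies (a).* Suppose that (a) fails, and take a large $n$ from Lemma 3.4. For $\Sigma\subset\{-1,1\}^S$ put $\mathcal G(\Sigma)=\{f_\sigma:\sigma\in\Sigma\}$. If $P$ is carried by $S$, Chebyshev's inequality gives $|\mathbb G_nu|\le\lambda/10$ with probability at least $0.99$. On this event, (16) gives
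$$\big|\,\|\mathbb G_n\|_{\mathcal G(\Sigma)}-\lambda\|\mathbb P_n-P\|_\Sigma\,\big|\le0.12\lambda.\tag{19}$$
Put $\ell=\min(1,0.3\lambda_0)$, and define $h_s\in BL_1$ by $h_s(t)=\min\{\ell,(t-s\lambda)_+\}$.

Split $S$ into $100n$ pairs. For a set $B$ containing one point of each pair, let $P_B$ be uniform on $B$, and let $\Sigma_B=\{\sigma:\sigma=-1\text{ off }B\}$. Then
$$\|\mathbb P_n-P\|_{\Sigma_B}=2\max_{I\subset B}|(\mathbb P_n-P)(I)|.$$
Under $P=P_B$ this is at least $1.98$, as we see by taking $I$ to be the set of observed points. Under $P=P_{B'}$ with $P_{B'}(B)\le0.6$, it is at most $1.4$ with probability at least $0.99$. By (19) and the test function $h_{1.52}$, the two laws of $\|\mathbb G_n\|_{\mathcal G(\Sigma_B)}$ are then at distance at least $0.97\ell$.

Choose $B$ uniformly and draw the sample from $P_B$. Obtain $B'$ by choosing afresh in each pair not hit by the sample. Then $(B,X_1,\ldots,X_n)$ and $(B',X_1,\ldots,X_n)$ have the same law, and $P_{B'}(B)\le0.6$ with probability tending to one. For any estimator, the triangle inequality gives
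$$2\sup_PR_n(P)\ge E\sup_Md_{BL}\big(\Lambda_{n,P_B}(M),\Lambda_{n,P_{B'}}(M)\big)\ge0.9\ell$$
for infinitely many $n$. Thus (c) fails.

*(d) implies (a).* Continue with the same construction, and let $P$ be uniform on $S$. Let $\Sigma_1=\{-1,1\}^S$, $\Sigma_2=\{\sigma:P\sigma=0\}$, and $\mathcal G_k=\mathcal G(\Sigma_k)$. Then $\|\mathbb P_n-P\|_{\Sigma_1}\ge1.99$ and $\|\mathbb P_n-P\|_{\Sigma_2}\le1$. By (19),
$$Eh_{1.52}(\|\mathbb G_n\|_{\mathcal G_1})\ge0.99\ell,\qquad Eh_{1.12}(\|\mathbb G_n\|_{\mathcal G_2})\le0.01\ell.$$
On the other hand, every sign pattern on at most $n$ points extends to a member of $\Sigma_2$. For any signed measure $\nu$ carried by at most $n$ points of $S$, (16) therefore gives
$$\|\nu\|_{\mathcal G_1}\le|\nu u|+1.01\gamma|\nu|(S)\le1.01\|\nu\|_{\mathcal G_2}.$$
Since $h_{1.52}(1.01t)\le h_{1.12}(t)$, every reweighting scheme satisfies
$$h_{1.52}(\|\widehat{\mathbb G}_n\|_{\mathcal G_1})\le h_{1.12}(\|\widehat{\mathbb G}_n\|_{\mathcal G_2}).$$
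Its errors for $\mathcal G_1$ and $\mathcal G_2$ thus sum to at least $0.98\ell$, and (d) fails. ∎

**Example 3.5** Let $1\ge a_k\downarrow0$, and let $\mathcal F$ consist of the finitely supported functions on $\mathbb N$ with $f(k)\in\{0,\pm a_k\}$. Then $v(\epsilon)=\#\{k:a_k\ge\epsilon\}$, so the bootstrap is uniformly consistent if and only if $ka_k^2\to0$.

This is compatible with $\sum a_k^2=\infty$. In that case some $P=(p_k)$ has $\sum a_k\sqrt{p_k}=\infty$. The mean of $\|\mathbb G_n\|_{\mathcal F}=\sum a_k|\mathbb G_n\{k\}|$ then tends to infinity by Fatou's lemma, while its variance is bounded by the Efron-Stein inequality. Hence $\|\mathbb G_n\|_{\mathcal F}\to_p\infty$, and $\mathcal F$ is not $P$-Donsker.

## 4 Bootstrap theorems for classes of sets

Now fix $P$, and let $\mathcal F$ be the class of indicators of a countable class $\mathcal C\subset\mathcal A$. Let $\Delta_n$ be the number of traces $A\cap\{X_1,\ldots,X_n\}$, $A\in\mathcal C$. Let $V_n$ be the largest size of a subset of the sample shattered by $\mathcal C$, and put $\mathcal E(n)=E\log\Delta_n$. The function $\mathcal E$ is nondecreasing and subadditive.

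Boucheron, Lugosi and Massart (2000) proved that $Z=\log_2\Delta_n$ satisfies $\log Ee^{t(Z-EZ)}\le(e^t-t-1)EZ$ for all real $t$. Letting $t\to0$, and taking $t=\log2$, gives
$$\operatorname{Var}(\log\Delta_n)\le\mathcal E(n),\qquad\log E\Delta_n\le2\mathcal E(n).\tag{20}$$

**Theorem 4.1** *(Glivenko-Cantelli and Donsker theorems for sets). The class $\mathcal C$ is $P$-Glivenko-Cantelli if and only if $\mathcal E(n)=o(n)$. It is $P$-Donsker if and only if it is $P$-pregaussian and $\mathcal E(n)=o(\sqrt n)$.*

**Proof** See Vapnik and Chervonenkis (1971) for the first assertion, and Giné and Zinn (1984) and Talagrand (1988) for the second. By (20), the conditions on $\log\Delta_n$ may equivalently be stated in probability. ∎

The entropy condition in the second assertion, taken alone, characterizes the bootstrap.

**Theorem 4.2** *(Bootstrap theorem for classes of sets). For a countable class of measurable sets and a fixed $P$, the following are equivalent:*

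*(a) $E\log\Delta_n=o(\sqrt n)$.*

*(b) $EV_n=o(\sqrt n)$.*

*(c) Every exchangeable bootstrap satisfying W1-W3 has $R_n(P)\to0$.*

*(d) Some sequence of reweighting schemes has $R_n(P)\to0$.*

Sauer's lemma loses a logarithm in passing from $V_n$ to $\log\Delta_n$. The relation between these two quantities was studied by Talagrand (1988). We need an inequality that holds for each $n$.

**Lemma 4.3** *(An averaged Sauer lemma). For every nonempty countable class of measurable sets,*
$$E\log\Delta_n\le\sum_{m=1}^n\frac{EV_m}m.$$

**Proof** Fix the sample. Let $\mathcal S$ be the family of $I\subset\{1,\ldots,n\}$ for which $(1_A(X_i))_{i\in I}$ takes all $2^{|I|}$ values. By Pajor's (1985) form of Sauer's lemma, $\Delta_n\le|\mathcal S|$. For $0<t\le1$ choose $I_t\in\mathcal S$ with probability proportional to $t^{|I|}$. Differentiating $\log\sum_{I\in\mathcal S}t^{|I|}$ shows that
$$\log|\mathcal S|=\int_0^1E|I_t|\,\frac{dt}t.$$
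The family $\mathcal S$ is closed under taking subsets. So the conditional probability that $i\in I_t$, given $I_t\cap\{1,\ldots,i-1\}$, is at most $t$. We can therefore realize $I_t$ inside a random set that contains each index independently with probability $t$. Then $|I_t|$ is at most the largest size of a shattered subset of the corresponding subsample. Averaging over the sample gives
$$E\log\Delta_n\le\sum_{m=1}^nEV_m\int_0^1\binom nmt^{m-1}(1-t)^{n-m}\,dt,$$
and the integral equals $1/m$. ∎

**Proof of Theorem 4.2** Lemma 4.3 and $2^{V_n}\le\Delta_n$ show that (a) and (b) are equivalent. Clearly (c) implies (d).

*(a) implies (c).* Let $\mathcal D=\{A\triangle B:A,B\in\mathcal C\}$, and for $D\in\mathcal D$ put
$$Y_D=\sum_{i\le m}\{1_D(X_i)-2\cdot1_D(X_i')\}.$$
Given the unordered pairs $\{X_i,X_i'\}$, the expectation of $e^{Y_D/3}$ is at most 1, because $e^{1/3}+e^{-2/3}<2$. The class $\mathcal D$ has at most the square of the number of traces of $\mathcal C$. Hence $E\sup_DY_D\le6\mathcal E(2m)\le12\mathcal E(m)$. Jensen's inequality, applied to either sample, gives
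$$E\sup_Dm\{P(D)-2\mathbb P_m(D)\}\le12\mathcal E(m),\qquad E\sup_Dm\{\mathbb P_m(D)-2P(D)\}\le12\mathcal E(m).\tag{21}$$

Both suprema are nonnegative. There is a realization of the sample for which $\log\Delta_m$ plus the first supremum is at most $13\mathcal E(m)$. Its traces partition $\mathcal C$ into at most $e^{13\mathcal E(m)}$ cells, each of diameter at most $13\mathcal E(m)/m$ for the semimetric $P(A\triangle B)$.

Let $\mathcal N(p)$ be the covering number at radius $p$ for this semimetric. Given $\delta>0$, take $m=\lceil\delta^2/p^2\rceil$. For small $p$, (a) gives $13\mathcal E(m)\le\delta\sqrt m$, and so $\log\mathcal N(p)\le2\delta^2/p$. Thus $p\log\mathcal N(p)\to0$ as $p\to0$.

Fix $a$, and let $J$ be the largest integer with $4^J\le\sqrt n/a$. Then $\tau\ge2^J$ and $H_0\to\infty$. Since $H_j\ge a^24^j$, the argument used for (18) gives $\log\mathcal N(4^{-j})\le H_j$ for all $j\le J$, once $n$ is large. Let $\pi_jA$ be a nearest point to $A$ in a minimal $4^{-j}$-net. For $f=1_A$ put
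$$f_0=1_{\pi_0A},\qquad f_j=1_{\pi_jA}-1_{\pi_{j-1}A}\quad(1\le j\le J).$$
Then D1 and D2 hold with $L=3$.

Each $|r_f|$ is the indicator of a set $D\in\mathcal D$ with $P(D)\le4a/\sqrt n$. By (21),
$$E\sup_f\sum_i|r_f(X_i)|\le8a\sqrt n+12\mathcal E(n).$$
The expectation in D3 is unchanged if the $w_i$ are permuted by an independent uniform permutation $\varpi$. For a fixed set of indices $I$, Maclaurin's inequality gives
$$E\exp\Big(\sum_{i\in I}w_{\varpi(i)}\Big)\le\Big(\frac1n\sum_ie^{w_i}\Big)^{|I|}\le e^{|I|}.$$
Given the sample, at most $\Delta_n^2$ index sets $\{i:X_i\in D\}$ occur. Consequently
$$E\sup_f\sum_iw_i|r_f(X_i)|\le8a\sqrt n+14\mathcal E(n)\le9a\sqrt n$$
for large $n$. Corollary 2.3 applies with $L=9$.

*(d) implies (a).* Let $\varepsilon_m=\varepsilon_m(X_1,\ldots,X_m)$ be the supremum inside the expectation in (2), at sample size $m$. Then $\varepsilon_m\to_p0$. By a *cell* of a sample we mean the collection of all members of $\mathcal C$ with a given trace on it. We write $E'$ for expectation over the independent sample only, and use primes for quantities computed from that sample.

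Every reweighting $\widehat{\mathbb G}_m$ is constant on each cell $\mathcal V$ of $X_1,\ldots,X_m$. Fix $A_0\in\mathcal V$ and either sign. The scheme gives the same estimate for the law of $\sup_{A\in\mathcal V}\pm\mathbb G_m'(A)$ as for the law of $\pm\mathbb G_m'(A_0)$. These two laws are therefore within $2\varepsilon_m$ of each other.

Both laws have variance at most 1, by the Efron-Stein inequality, and the second has mean zero. Among such pairs of laws, a $d_{BL}$ distance tending to zero forces the first mean to tend to zero, by tightness and uniform integrability. So there is a universal nondecreasing function $\psi$, with values in $[0,\infty]$ and $\psi(0+)=0$, such that
$$E'\sup_{A\in\mathcal V}\pm\mathbb G_m'(A)\le\psi(\varepsilon_m)\quad\text{for every cell }\mathcal V.$$

Let $\rho_i$ be independent Rademacher variables. Splitting the sum according to their signs and using Jensen's inequality, we get
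$$E'E_\rho\sup_{A\in\mathcal V}\sum_{i\le m}\rho_i\{1_A(X_i')-P(A)\}\le2\sqrt m\,\psi(\varepsilon_m).$$
If $\mathcal V$ shatters $k$ of the $X_i'$, average out the other signs. This shows that the inner expectation is at least $k/2-\sqrt k\ge k/4-1$. Hence
$$E'V_m'(\mathcal V)\le4+8\sqrt m\,\psi(\varepsilon_m)\quad\text{for every cell }\mathcal V.\tag{22}$$

Fix $\delta>0$. Call a block of $m$ observations *good* if the right side of (22), computed from that block, is at most $\delta\sqrt m$. There is a power of two $m_0$ such that a block is good with probability at least $0.9$ whenever $m\ge m_0$.

Let $n\ge m_0$ be a power of two. For each power of two $m\in[m_0,n]$, split $X_1,\ldots,X_n$ into $n/m$ blocks of size $m$. With probability at least $1-\sum_{i\ge0}0.1^{2^i}>3/4$, there is a good block of every such size. Every cell $\mathcal V$ of the whole sample is contained in a cell of each block. On this event, (22) and monotonicity give $E'V_m'(\mathcal V)\le\delta\sqrt{2m}$ for all $m_0\le m\le n$. By Lemma 4.3,
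$$E'\log\Delta_n'(\mathcal V)\le m_0+3\delta\sqrt n\quad\text{for every cell }\mathcal V.$$

The number of traces of $\mathcal C$ on the two samples together is $\Delta_{2n}=\sum_{\mathcal V}\Delta_n'(\mathcal V)$. Applying the second part of (20) to each cell, we find that on the same event
$$E'\Delta_{2n}\le\Delta_n\exp(2m_0+6\delta\sqrt n).$$
By Markov's inequality, with probability greater than $1/2$,
$$\log\Delta_{2n}\le\log\Delta_n+2m_0+6\delta\sqrt n+\log4.$$
By the first part of (20), $|\log\Delta_k-\mathcal E(k)|\le3\sqrt{\mathcal E(k)}$ with probability at least $8/9$, for each of $k=n$ and $k=2n$. These three events intersect. Using $\mathcal E(2n)\le2\mathcal E(n)$, we conclude that
$$\mathcal E(2n)\le\mathcal E(n)+8\sqrt{\mathcal E(n)}+2m_0+2+6\delta\sqrt n\le1.2\,\mathcal E(n)+2m_0+82+6\delta\sqrt n.$$
Since $1.2<\sqrt2$, iteration gives $\limsup_k2^{-k/2}\mathcal E(2^k)\le30\delta$. As $\delta$ is arbitrary and $\mathcal E$ is nondecreasing, (a) follows. ∎

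Theorems 4.1 and 4.2 together identify what the Donsker property adds to the validity of the bootstrap.

**Corollary 4.4** *A countable class of measurable sets is $P$-Donsker if and only if it is $P$-pregaussian and Efron's bootstrap has $R_n(P)\to0$.*

**Example 4.5** Let $\mathcal C$ be the class of finite subsets of $\mathbb N$, and let $P$ have masses $p_1\ge p_2\ge\cdots$. Then $\|\mathbb P_n-P\|_{\mathcal C}$ is the total variation distance. Here $V_n$ is the number of distinct observations, so $EV_n\asymp\sum_k\min(1,np_k)$. By Theorem 4.2, the bootstrap is consistent if and only if $k^2p_k\to0$.

By the Borisov-Durst theorem (see Dudley (1999)), the class is Donsker if and only if $\sum_k\sqrt{p_k}<\infty$. Take $p_k$ proportional to $\{k\log(k+1)\}^{-2}$. The Brownian bridge is then unbounded, and $\|\mathbb G_n\|_{\mathcal C}\to_p\infty$ as in Example 3.5. Yet the $d_{BL}$ distance between the law of $\|\mathbb G_n\|_{\mathcal C}$ and its bootstrap estimate tends to zero in probability.

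We do not know an analogue of Theorem 4.2 for general classes of functions at a fixed $P$. Nor have we determined the weakest assumptions on the weights: W2 and W3 are stronger than the tail and variance conditions that Praestgaard and Wellner (1993) need for Donsker classes. The converse halves of Theorems 3.2 and 4.2 use no assumptions on the weights.
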